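# Path-metrics from function distances: global inverse stability of deep funnel-shaped ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The path-metric between two ReLU networks with the same signs is known to dominate the distance between the functions they implement. This paper proves a converse for fully-connected networks of any depth whose layers are robustly surjective and satisfy explicit non-degeneracy conditions. The conditions concern only one network. The other may be any network of the same architecture, with unbounded weights and arbitrary signs. Once truncated at one, three quantities agree up to a fixed power of a condition number: the $\ell^2$-path-metric modulo sign-matching permutations, a weighted uniform distance between the functions, and their largest discrepancy on a fixed set of polynomially many inputs.

For Gaussian parameters, the resulting factor is with high probability polynomial in the input dimension, with a degree independent of the depth. This requires a first hidden layer no wider than the input, widths that then shrink by at least a fixed factor larger than two, and hidden widths at least logarithmic in the input dimension. No $\ell^q$-path-metric with finite $q\neq2$ has this property.

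## 1 Introduction

A basic question about ReLU networks is how much of the geometry of their realizations $R_\theta$ can be read from their parameters $\theta$. Gonon et al. [2024b] answered one half of it with the path-lifting $\Phi(\theta)$, the vector of products of the weights along the paths of the network. For parameters $\theta,\theta'$ with the same signs, they proved
$$\|R_\theta(x)-R_{\theta'}(x)\|_1\leqslant\max(\|x\|_\infty,1)\,\|\Phi(\theta)-\Phi(\theta')\|_1. \tag{1}$$
The lifted space can stand in for the function space only if the other half holds too: networks with close realizations should have close liftings.

This is false in general. Two copies of a neuron can share their outgoing weight in any proportion, and the realization map is not inverse stable [Petersen et al., 2021]. For one hidden layer, Berner et al. [2019] obtain stability on restricted parameter sets, in a Sobolev norm. For deep networks there is a rich theory of identifiability, but it does not provide a converse to (1), for two reasons:

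- it deals with **exact equality** of the functions, and gives no error bound [Phuong and Lampert, 2020, Rolnick and Kording, 2020, Grillo and Montúfar, 2026, Gegenfurtner et al., 2026];
- it often **restricts the competitor** $\theta'$, either to a neighborhood of $\theta$ [Stock and Gribonval, 2023, Bona-Pellissier et al., 2022] or by regularity conditions [Bona-Pellissier et al., 2023].

The second point is the main obstacle to a global bound. A competitor may keep some neurons always active, postpone a nonlinearity to a later layer, or amplify tiny differences with huge weights.

**The first contribution is a global converse to (1) at every depth.** We attach a condition number $Q$ to the parameters $\theta$ of a fully-connected network. Its main ingredient measures how robustly each layer is surjective. Let $d_{\rm fun}$ be the supremum over $x$ of $\|R_\theta(x)-R_{\theta'}(x)\|_1/\max(\|x\|_\infty,1)$, and let $\kappa=Q^C$ for a universal constant $C$. We show (Theorem 3.1) that *every* $\theta'$ of the same architecture with $d_{\rm fun}<1/\kappa$ can be permuted so that it has the signs of $\theta$ and
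$$\kappa^{-1}\,d_{\rm fun}\leqslant\|\Phi(\theta)-\Phi(\theta')\|_2\leqslant\kappa\,d_{\rm fun}. \tag{2}$$
The supremum can moreover be replaced by a maximum over polynomially many inputs, chosen independently of $\theta'$.

The proof uses inputs at which one neuron and the whole next layer switch together. Near such an input, the realization depends on one more direction than the next layer has neurons. The competitor must therefore have a nonlinearity there, at an earlier layer, whatever the size of its weights.

**The second contribution is to show that the converse is typical for funnel-shaped networks, and to draw its consequences.**

- *Random networks* (Theorem 4.1). Under the width conditions stated in the abstract, Gaussian parameters have $\kappa\leqslant(n_0/\delta)^{O(1)}$ with probability $1-\delta$, where $n_0$ is the input dimension. The exponent does not depend on the depth.
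- *Choice of the path-metric* (Proposition 4.1). Gonon et al. [2024b] ask for sharper bounds based on $\ell^q$ norms with $q>1$. For these random networks, $q=2$ is the only finite exponent that gives such a two-sided polynomial bound.
- *Generalization to all inputs* (Corollary 5.1). Any network of the same architecture that fits a regular network accurately on the test set is close to it everywhere.

To the best of our knowledge, this is the first global inverse stability bound with polynomial constants for typical ReLU networks of arbitrary depth.

**Plan.** Section 2 sets up the model and the condition number. Section 3 states the main theorem and sketches its proof. Section 4 treats random networks, and Section 5 gives the applications. Complete proofs are in the appendices.

## 2 Model, path-metrics and regular parameters

**Model.** Let $\sigma$ denote the ReLU, and $\|\cdot\|$ the Euclidean or operator norm. A network of depth $D\geqslant2$ and widths $n_0,\dots,n_D$ has parameters $\theta=(A_\ell,b_\ell)_{\ell=1}^D$ and computes
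$$z_1=A_1x+b_1,\qquad h_\ell=\sigma(z_\ell),\qquad z_{\ell+1}=A_{\ell+1}h_\ell+b_{\ell+1},\qquad R_\theta(x)=z_D.$$
Layers $1,\dots,D-1$ are hidden. There are $H$ hidden neurons and $P$ parameters. We write $\theta''\sim\theta'$ if $\theta''$ is obtained from $\theta'$ by permuting neurons within hidden layers and by positive neuron-wise rescalings. These operations preserve the realization.

**Path-lifting.** As in Gonon et al. [2024a], $\mathcal P$ is the set of paths ending at an output neuron. The coordinate $\Phi_p(\theta)$ is the product of the weights along $p$, multiplied by the bias of the first neuron if that neuron is not an input. The vector $\Phi^{\to v}$ is defined in the same way from the paths ending at $v$. The vector $\Phi^{v\to}$ lists the products of weights along the paths from $v$ to the outputs.

**Distances.** For a finite set $X$ of inputs, define
$$d_{\rm fun}=\sup_x\frac{\|R_\theta(x)-R_{\theta'}(x)\|_1}{\max(\|x\|_\infty,1)},\qquad d_X=\max_{x\in X}\|R_\theta(x)-R_{\theta'}(x)\|_1,\qquad d_{\rm par}=\inf_{\theta''\sim\theta'}\|\theta-\theta''\|_\infty,$$
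$$d_q=\min\big\{\|\Phi(\theta)-\Phi(\theta'')\|_q:\ \theta''\sim\theta',\ \theta_i\theta''_i\geqslant0\text{ for all }i\big\},$$
with $\min\emptyset=+\infty$. Only permutations matter in $d_q$, since rescalings preserve $\Phi$ and the signs.

**Robust surjectivity.** For a vector $u$, let $u_{T^c}$ be $u$ with the coordinates in $T$ set to zero. For each hidden layer $\ell$, put $k_\ell=\lceil\sqrt{n_\ell\ln(4n_\ell)}\rceil$, and define
$$s_1=\min_{\|a\|=1}\|A_1^\top a\|,\qquad s_{\ell+1}=\min_{|T|\leqslant2k_\ell}\ \min_{\|a\|=1}\|\sigma(A_{\ell+1}^\top a)_{T^c}\|.$$
Then $s_{\ell+1}>0$ exactly when the map $z_\ell\mapsto z_{\ell+1}$ remains onto after the removal of any $2k_\ell$ neurons from layer $\ell$.

**Definition 2.1.** *The parameters $\theta$ are $Q$-regular if the following hold.*

- **(R1)** *$P\leqslant Q$, $\ 1/Q\leqslant|\theta_i|\leqslant Q$ for all $i$, and $\prod_\ell\max(1,\|A_\ell\|)\leqslant Q$.*
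- **(R2)** *$\prod_\ell\min(1,s_\ell)\geqslant1/Q$.*
- **(R3)** *For each hidden layer $\ell$, run the later layers on $h_\ell=0$. All later hidden pre-activations then have absolute value at least $1/Q$. So does the derivative $g_v$ of the first output with respect to $h_{\ell,v}$, for each neuron $v$ of layer $\ell$.*
- **(R4)** *$\|\Phi^{v\to}(\theta)\|_2\geqslant1/Q$ for every hidden neuron $v$.*

The structural assumption is (R2), which forces the widths to decrease. The other conditions hold for some $Q$ as soon as the quantities they involve are nonzero.

## 3 Bounding path-metrics via function distances

**Theorem 3.1.** *There is a universal constant $C$ with the following property. Let $\theta$ be $Q$-regular and put $\kappa=Q^C$. There is a set $X$ of at most $C\,HDP\ln^2P$ inputs, each of norm at most $\kappa$, such that for every $\theta'$ of the same architecture, any two of the numbers*
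$$\min(1,d_{\rm fun}),\qquad\min(1,d_X),\qquad\min(1,d_2),\qquad\min(1,d_{\rm par})$$
*are within a factor $\kappa$ of each other. Moreover, $d_X=0$ implies $\theta'\sim\theta$.*

This gives (2). Together with (1) and the Cauchy–Schwarz inequality, it also gives a converse for the $\ell^1$-path-metric:
$$d_{\rm fun}\leqslant d_1\leqslant\kappa\sqrt{|\mathcal P|}\;d_{\rm fun}\qquad\text{whenever }d_{\rm fun}<1/\kappa. \tag{3}$$
The agreement of signs, which is an assumption in (1), is here part of the conclusion.

**Proof sketch of Theorem 3.1.** The main inequality bounds $d_{\rm par}$ by $d_X$. We match the hidden layers in order. Surjectivity lets us prescribe the pre-activations of layer $\ell$ while all earlier neurons are active. Earlier layers are then affine in both networks.

Fix a neuron $j$ of layer $\ell$, and an input where $j$ and all $m$ neurons of layer $\ell+1$ vanish. Nearby, $R_\theta$ varies along every direction of an $(m+1)$-dimensional space. If no neuron in layer $\ell$ of $\theta'$ switched there, $R_{\theta'}$ would factor through an affine map to $\mathbb R^m$, and would be constant along one of these directions. Hence a hyperplane of that layer of $\theta'$ passes near each such input.

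For a given activation pattern, these inputs lie in an affine space of codimension $m+1$, which is contained in many hyperplanes. We therefore switch off a random set of $k_\ell$ other neurons. This moves the affine space, and only the hyperplane of $j$ keeps containing it with appreciable probability. So $\theta'$ has a copy of each hyperplane of layer $\ell$, and no neuron is left over. This global step is in Appendix B. A local step, in Appendix C, makes the error linear in $d_X$.

Steering a narrow hidden layer to zero and toggling its neurons is a device from model extraction [Carlini et al., 2020], which we use in the local step. The comparison of dimensions and the random switching are what handle an arbitrary competitor.

## 4 Random funnel-shaped networks

**Theorem 4.1.** *For every $\tau\in(0,1/2)$ there is a constant $C_\tau$ such that the following holds. Let $\delta\in(0,1/2)$ and assume*
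$$n_1\leqslant n_0,\qquad n_{\ell+1}\leqslant(\tfrac12-\tau)\,n_\ell\ \ (1\leqslant\ell<D),\qquad n_{D-1}\geqslant C_\tau\ln(n_0/\delta). \tag{4}$$
*Draw all parameters independently, those of layer $\ell$ with law $\mathcal N(0,2/n_{\ell-1})$. With probability at least $1-\delta$, $\theta$ is $Q$-regular with $Q=(n_0/\delta)^{C_\tau}$.*

The ratio $1/2$ is the exact threshold for surjectivity. Indeed, $n$ Gaussian vectors in $\mathbb R^m$ lie in a common half-space through the origin with probability $\mathbb P(\mathrm{Bin}(n-1,1/2)\leqslant m-1)$ [Wendel, 1962].

**Which exponent?** Let $W=n_0n_1\cdots n_D$ be the number of input-to-output paths, so that $W\leqslant|\mathcal P|\leqslant(D+1)W$.

**Proposition 4.1.** *Let $1\leqslant q<\infty$. In the setting of Theorem 4.1, with probability at least $1-2\delta$, there are parameters $\theta'$ arbitrarily close to $\theta$ for which $d_q/d_{\rm fun}$ is within a factor $(n_0/\delta)^{C_{\tau,q}}$ of $W^{1/q-1/2}$.*

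The factor $\sqrt{|\mathcal P|}$ in (3) is thus necessary, up to a polynomial in $n_0/\delta$. If the widths are divided by four at each layer until they reach $\sqrt{n_0}$, then $W\geqslant n_0^{c\ln n_0}$ for some $c>0$. Hence no $q\neq2$ admits a two-sided polynomial bound of degree independent of the depth. Both results are proved in Appendix D.

## 5 Application to generalization and pruning

**Corollary 5.1.** *Let $\theta$ be $Q$-regular, with $X$ and $\kappa$ as in Theorem 3.1. Let $\theta'$ have the same architecture.*

1. *Let $2\kappa\varepsilon<1$. Suppose that labels $(y_x)_{x\in X}$ satisfy $\|y_x-R_\theta(x)\|_1\leqslant\varepsilon$ and $\|y_x-R_{\theta'}(x)\|_1\leqslant\varepsilon$. Then $d_{\rm fun}$, $d_2$ and $d_{\rm par}$ are at most $2\kappa\varepsilon$.*
2. *If some coordinate of $\theta'$ is zero, then $d_X$ and $d_{\rm fun}$ are at least $1/(\kappa Q)$.*

*Proof.* In the first case $d_X\leqslant2\varepsilon$. In the second, $d_{\rm par}\geqslant1/Q$ by (R1). Apply Theorem 3.1. □

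The first statement holds at every input, tolerates adversarial label noise, and needs no norm constraint on the fitted network. The second limits the accuracy of pruning, even after arbitrary retraining. Likewise, a quantized network with $d_{\rm fun}<1/\kappa$ must be, up to symmetries, an entrywise approximation of $\theta$.

**Limitations.** Inequality (1) holds for general graphs with pooling and skip connections. Our converse covers only fully-connected networks with decreasing widths, and the case of constant width remains open. The set $X$ depends on $\theta$, and we claim no bound in terms of the average error under a fixed data distribution. The universal exponent $C$ has not been optimized and is too large for numerical use.

## 6 Conclusion

For regular networks, including typical funnel-shaped ones of any depth, the $\ell^2$-path-metric determines small function distances up to a polynomial in the condition number. The comparison holds against every network of the same architecture, and polynomially many inputs witness it. The next questions are whether a global polynomial bound survives without bottlenecks, and whether inputs drawn from a fixed distribution can replace the designed ones.

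# Appendices

## A Conventions and elementary estimates

In Appendices A to C, $\theta$ is $Q$-regular and primed objects refer to $\theta'$. Note that $Q\geqslant P\geqslant4$, and that $D$, $H$ and all widths are at most $Q$.

We write $a\lesssim b$ if $a\leqslant Q^Cb$ for a universal constant $C$, and $O(b)$ for a term of norm $\lesssim b$. A number is *small* if it is at most $Q^{-C}$ for a sufficiently large universal $C$. We write $a\preceq b$ if $a\lesssim b$ whenever $b$ is small. This implies $\min(1,a)\lesssim\min(1,b)$. The norm of an affine function $x\mapsto\langle w,x\rangle+c$ is $\|w\|+|c|$.

Removing all ReLUs gives the affine maps
$$\Lambda_0(x)=x,\qquad\Lambda_\ell(x)=A_\ell\Lambda_{\ell-1}(x)+b_\ell=M_\ell x+c_\ell.$$
Let $\Lambda_v$ be the coordinate associated with the neuron $v$. Rescaling $v$ multiplies $\Lambda_v$ by a positive number and changes no other $\Lambda_u$. By (R1) and (R2),
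$$\|M_\ell\|\leqslant Q,\qquad\|M_\ell^\top a\|\geqslant\|a\|/Q,\qquad\|c_\ell\|\lesssim1. \tag{5}$$
All maps between layers of $\theta$ are $Q$-Lipschitz. Also $n_\ell\geqslant2k_\ell+1$ for hidden $\ell$, since $s_{\ell+1}>0$.

**Lemma A.1 (Steering).**

*(a) For $\ell$ hidden, $|T|\leqslant2k_\ell$ and $y\in\mathbb R^{n_{\ell+1}}$, there is a vector $h$, zero on $T$ and at least $1$ elsewhere, such that $A_{\ell+1}h+b_{\ell+1}=y$ and $\|h\|\leqslant(\|y\|+3Q^2)/\min(1,s_{\ell+1})$.*

*(b) For $1\leqslant\ell\leqslant D$ and $y\in\mathbb R^{n_\ell}$, there is an input $x$ with $\|x\|\leqslant Q(\|y\|+3Q^3)$ such that $z_\ell(x)=y$ and all earlier pre-activations are at least $1$.*

*Proof.* (a) The compact convex set $\{A_{\ell+1}u:u\geqslant0,\ u=u_{T^c},\ \|u\|\leqslant1\}$ has support function $a\mapsto\|\sigma(A_{\ell+1}^\top a)_{T^c}\|$. It therefore contains the ball of radius $s_{\ell+1}$. Use this to solve $A_{\ell+1}u=y-b_{\ell+1}-A_{\ell+1}\mathbf 1_{T^c}$, and take $h=\mathbf 1_{T^c}+u$.

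(b) Apply (a) with $T=\emptyset$ from layer $\ell$ backwards, then apply the pseudo-inverse of $A_1$. The norm bound follows from (R2). □

**Lemma A.2.** *If $\|\Lambda'_v-\Lambda_v\|\leqslant\eta$ for all neurons of layers $1,\dots,\ell$, with $\eta$ small, then the parameters of these layers differ by $O(\eta)$.*

*Proof.* For $i\leqslant\ell$,
$$(A'_i-A_i)M'_{i-1}=(M'_i-M_i)-A_i(M'_{i-1}-M_{i-1})=O(\eta).$$
By (5), $\|M_{i-1}'^\top a\|\geqslant\|a\|/(2Q)$, so $A'_i-A_i=O(\eta)$. For the biases, use $b'_i=c'_i-A'_ic'_{i-1}$. □

**Lemma A.3.** *If the parameters of layers $1,\dots,\ell$ differ by at most a small $\eta$, then $\|z'_\ell(x)-z_\ell(x)\|\lesssim\eta\max(1,\|x\|)$. Moreover, $d_{\rm fun}\preceq d_{\rm par}$ and $d_2\preceq d_{\rm par}\preceq d_2$.*

*Proof.* Changing the entries by at most $\eta$ changes each operator norm by at most $\sqrt Q\eta$. The product in (R1), taken over the layers concerned, thus stays below $eQ$. With $z_0=h_0=x$, we have
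$$\|z'_i-z_i\|\leqslant\|A'_i\|\|z'_{i-1}-z_{i-1}\|+\sqrt Q\,\eta\,(\|h_{i-1}\|+1),$$
and $\|h_{i-1}\|\lesssim\max(1,\|x\|)$. Unrolling gives the first claim, hence $d_{\rm fun}\preceq d_{\rm par}$.

Put $\iota_v=\|\Phi^{\to v}\|_2$ and $\omega_v=\|\Phi^{v\to}\|_2$, with $\iota=1$ at inputs and $\omega=1$ at outputs. Treat a bias as an edge from an extra input. Then
$$\iota_v^2=\sum_u(\theta^{u\to v})^2\iota_u^2,\qquad\omega_u^2=\sum_v(\theta^{u\to v})^2\omega_v^2.$$
Rows and columns have norm at most the operator norm. So $\iota_v,\omega_v\lesssim1$, for $\theta$ and for all its small perturbations. Changing $\theta^{u\to v}$ by $\eta$ moves $\Phi$ by $\eta\,\iota_u\omega_v$ in $\ell^2$, and preserves the sign if $\eta<1/Q$. Changing the parameters one at a time gives $d_2\preceq d_{\rm par}$.

Conversely, suppose that $\theta_i\theta'_i\geqslant0$ for all $i$ and that $\varepsilon=\|\Phi(\theta)-\Phi(\theta')\|_2$ is small. Restrict the liftings to the paths through a hidden neuron, or through an edge. The triangle inequality gives
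$$|\iota_v\omega_v-\iota'_v\omega'_v|\leqslant\varepsilon,\qquad\big|\,\iota_u|\theta^{u\to v}|\omega_v-\iota'_u|\theta'^{u\to v}|\omega'_v\,\big|\leqslant\varepsilon.$$
The rows of $A_\ell$ have norm at least $s_\ell$, so $\iota_v\geqslant1/Q$. Also $\omega_v\geqslant1/Q$ by (R4). Hence $\iota'_v>0$, and we may rescale $\theta'$ so that $\iota'_v=\iota_v$ at every hidden neuron. The first inequality then gives $\omega'_v=\omega_v+O(\varepsilon)$, and the second gives $|\theta'_i|=|\theta_i|+O(\varepsilon)$. Since the signs agree, $d_{\rm par}\lesssim\varepsilon$. □

## B The global step

**Proposition B.1.** *There is a universal $C_0$ such that, for every small $r>0$, there is a set $X_r$ of at most $C\,HDP\ln^2P$ inputs of norm $\lesssim1$ with the following property. If $d_{X_r}\leqslant r/(100Q^5)$, then after permuting and rescaling $\theta'$,*
$$\|\Lambda'_v-\Lambda_v\|\leqslant Q^{C_0}r\quad\text{for every hidden neuron }v. \tag{6}$$

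We first show that a sum of ReLUs is far from any function that ignores a relevant direction.

**Lemma B.1.** *Let $U$ be uniform on a box of dimension at most $Q$. Some of its coordinates, denoted $y_1,\dots,y_m$, range over $[-r,r]$, and the others over intervals of length at least $r$. Let $F=F_0+\sum_vg_v\sigma(y_v)$, with $F_0$ constant and $|g_v|\geqslant1/Q$. Let $\xi\neq0$ be a vector whose $y$-part satisfies $\|\xi_y\|_\infty\geqslant\|\xi\|_\infty/K$. If a measurable function $F'$ on the box is constant along lines parallel to $\xi$, then*
$$\mathbb P\Big(|F(U)-F'(U)|\geqslant\frac r{16Q^2K}\Big)\geqslant\frac18.$$

*Proof.* Scale $\xi$ so that $\|\xi\|_\infty=\Delta:=r/(4Q)$. Let $E$ be the event that every coordinate of $U$ is more than $\Delta$ from the ends of its interval, and that $|y_v|>\Delta$ for all $v$. Each coordinate fails with probability at most $2\Delta/r$, so $\mathbb P(E)\geqslant1/2$. On $E$, the point $U+\xi$ lies in the box and
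$$F(U+\xi)-F(U)=\sum_vg_v\,\xi_{y_v}\mathbb 1_{y_v>0}.$$
Choose $v$ with $|\xi_{y_v}|\geqslant\Delta/K$. Changing the sign of $y_v$ preserves $E$ and the law of $U$, and changes this increment by at least $\Delta/(QK)$.

So with probability at least $1/4$, the event $E$ holds and the increment has absolute value at least $\Delta/(2QK)$. The increment of $F'$ is zero, so $|F-F'|\geqslant\Delta/(4QK)$ at $U$ or at $U+\xi$. Translation preserves volume, and the claim follows. □

**The test distributions.** Fix a hidden layer $\ell$ and a neuron $j$ in it. Write $n=n_\ell$, $m=n_{\ell+1}$, $k=k_\ell$ and $B=A_{\ell+1}$, with columns $B_i$. Let $S$ be the set of values of $k$ independent uniform indices in $\{1,\dots,n\}\setminus\{j\}$, and put $T=S\cup\{j\}$.

Take $h$ from Lemma A.1(a) with this $T$ and $y=0$. Lemma A.1(b) then gives an input $x_S$ of norm $\lesssim1$ with $z_\ell(x_S)=h-\mathbf 1_S$ and all earlier pre-activations at least $1$. In particular $z_{\ell+1}(x_S)=0$.

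Put $Y_S(x)=B\,\Lambda_\ell(x)_{T^c}+b_{\ell+1}$. The affine map $(\Lambda_j,Y_S)$ vanishes at $x_S$. Its linear part $N\in\mathbb R^{(m+1)\times n_0}$ satisfies
$$N^\top(\beta,a)=M_\ell^\top\big(\beta e_j+(B^\top a)_{T^c}\big). \tag{7}$$
The two terms in parentheses have disjoint supports. By (R1) and (R2), the $m+1$ singular values of $N$ therefore lie in $[1/Q,Q]$.

Let $\rho=Q^{-4}$. Draw $w\in\ker N$ with independent uniform coordinates in $[-\rho,\rho]$ in an orthonormal basis. Independently, draw $(t,y)$ uniformly in $[-r,r]^{1+m}$. With $N^+$ the pseudo-inverse, put
$$p=x_S+w,\qquad x=p+N^+\big(t,\ y-B_j\sigma(t)\big).$$
Let $\mu_j$ be the law of $x$. We have $\|x-p\|\leqslant r':=2Q^2r$. For small $r$, the ball of radius $r'$ around $p$ lies in the ball $\mathcal B_S$ of radius $Q^{-2}/2$ around $x_S$.

On $\mathcal B_S$, each pre-activation of $\theta$ is within $1/(2Q)$ of its value at $x_S$. By (R3), the only hidden neurons that can switch are $j$ and those of layer $\ell+1$. Thus $z_{\ell+1}=Y_S+B_j\sigma(\Lambda_j)$ on $\mathcal B_S$, and $z_{\ell+1}(x)=y$.

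Let $F$ be the first output if $\ell+1<D$, and the sum of the positive parts of the outputs if $\ell+1=D$. Define $F'$ in the same way from $\theta'$. In both cases
$$F(x)=F_0+\sum_{v=1}^mg_v\sigma(y_v),\qquad|g_v|\geqslant1/Q,\qquad|F-F'|\leqslant\|R_\theta-R_{\theta'}\|_1,$$
where $g_v=1$ in the second case.

**The test set.** Let
$$V(\theta')=\{x:\|R_\theta(x)-R_{\theta'}(x)\|_1>r/(100Q^5)\}.$$
These sets are computed by one thresholded ReLU architecture with at most $CP$ parameters and $D+1$ layers. Their VC-dimension is therefore at most $CPD\ln P$ [Bartlett et al., 2019].

For a class of VC-dimension $d$, a probability measure, and $\lambda\in(0,1/2)$, a random sample of size $C(d/\lambda)\ln(1/\lambda)$ meets every member of measure at least $\lambda$ with positive probability [Blumer et al., 1989]. Apply this to the average of the $H$ measures $\mu_j$, with $\lambda=1/(32H)$, and let $X_r$ be such a sample. The hypothesis of Proposition B.1 says that $V(\theta')$ misses $X_r$. It therefore implies
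$$\mu_j(V(\theta'))<1/32\quad\text{for every hidden neuron }j. \tag{8}$$

**Proof of Proposition B.1.** We deduce (6) from (8) by induction on the layer. Suppose (6) holds before layer $\ell$. On every ball $\mathcal B_S$ attached to layer $\ell$, earlier hidden neurons satisfy $\Lambda_v\geqslant1/2$, and hence $\Lambda'_v>0$ for small $r$. Consequently
$$z'_\ell=\Lambda'_\ell\quad\text{on }\mathcal B_S. \tag{9}$$
The induction hypothesis is used only through (9), so the constants do not grow with $\ell$.

Let $\mathcal L$ be the list of nonconstant coordinates of $\Lambda'_\ell$, each multiplied by a positive number so that its gradient has norm one. It has at most $n$ members. Fix $j$, and say that $\lambda\in\mathcal L$ *fits* $S$ if
$$\mathbb P\big(|\lambda(p)|\leqslant r'\ \big|\ S\big)>1/(4n).$$

**Step 1: a function that fits often is close to a multiple of $\Lambda_j$.** Suppose that $\lambda$ fits $S$. Let $\gamma$ be the projection of its gradient on $\ker N$, with coordinates $\gamma_i$ in the chosen basis. Conditioning on all coordinates of $w$ but the $i$-th bounds the probability above by $r'/(\rho|\gamma_i|)$. Hence $\gamma=O(r)$. The event is nonempty, so $\lambda(x_S)=O(r)$ as well. The rest of the gradient lies in the range of $N^\top$. Thus, for some $(\beta,a)$,
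$$\|\lambda-\beta\Lambda_j-\langle a,Y_S\rangle\|\leqslant\eta,\qquad\text{where }\eta=Q^Cr. \tag{10}$$

Fix one set $S_0$ that $\lambda$ fits, with coefficients $(\beta_0,a_0)$ and $T_0=S_0\cup\{j\}$. There are two cases.

- If $\|a_0\|\leqslant2Q^3\eta$, then $\|\lambda-\beta_0\Lambda_j\|\leqslant Q^{C_1}r$ for a universal $C_1$. We call $\lambda$ *aligned with $j$* whenever this inequality holds for some $\beta_0$.
- Otherwise, let $J=\{i:(B^\top a_0)_i\geqslant\|a_0\|/Q^2\}$. We have $\|\sigma(B^\top a_0)_{J^c}\|<\|a_0\|/Q\leqslant s_{\ell+1}\|a_0\|$. So $|J|\geqslant2k+1$, and $|J\setminus T_0|\geqslant k$.

In the second case, let $S$ be any set that $\lambda$ fits. Subtract the two instances of (10), and use (7) and (5) on the gradients. This gives $|(B^\top a_0)_i|\leqslant2Q\eta$ for every $i\in S\setminus T_0$. So $S$ avoids $J\setminus T_0$, an event of probability at most $(1-k/n)^k\leqslant e^{-k^2/n}\leqslant1/(4n)$.

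Adding the contribution of the sets that $\lambda$ does not fit, we conclude that
$$\mathbb P(|\lambda(p)|\leqslant r')\leqslant1/(2n)\quad\text{for every }\lambda\in\mathcal L\text{ not aligned with }j. \tag{11}$$

**Step 2: some member of $\mathcal L$ is aligned with $j$.** Suppose not. By (11), with probability at least $1/2$ over $(S,w)$, no coordinate of $\Lambda'_\ell$ changes sign on the ball of radius $r'$ around $p$. Fix such a pair $(S,w)$.

By (9), $z'_{\ell+1}$ is affine on that ball. It takes values in $\mathbb R^m$, while the range of $N^\top$ has dimension $m+1$. So there is a nonzero $u$ in this range along which $z'_{\ell+1}$, and hence $F'$, is constant on the ball.

Write $Nu=(\dot t,\dot y)\neq0$. In the coordinates $(t,y)$, the direction $u$ is $(\dot t,\dot y)$ on the half $t\leqslant0$, and $(\dot t,\dot y+B_j\dot t)$ on the half $t\geqslant0$. The entries of $B_j$ have absolute value at least $1/Q$. Hence on one of the halves the direction satisfies the hypothesis of Lemma B.1 with $K=2Q$. It follows that
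$$\mu_j(V(\theta'))\geqslant\tfrac12\cdot\tfrac12\cdot\tfrac18,$$
which contradicts (8).

**Step 3: the alignment is a bijection.** If $\lambda$ is aligned with $j$ with coefficient $\beta$, then $|\beta|\geqslant1/(2Q)$, because $\lambda$ has a unit gradient. For $i\neq j$ and any $\tilde\beta$, (5) then gives
$$\|\beta\Lambda_j-\tilde\beta\Lambda_i\|\geqslant1/(2Q^2).$$
So for small $r$, no $\lambda$ is aligned with two neurons. Both layers have $n$ neurons, so after a permutation and positive rescalings of layer $\ell$ of $\theta'$,
$$\|\Lambda'_j-\epsilon_j\Lambda_j\|\leqslant Q^{C_0}r\quad\text{for all }j,$$
with signs $\epsilon_j\in\{-1,1\}$ and $C_0=C_1+2$.

**Step 4: all signs are positive.** Suppose $\epsilon_i=-1$. By Step 3 and (5), there is $u$ with $M'_\ell u=e_i$ and $\|u\|\leqslant2Q$. It satisfies $M_\ell u=-e_i+O(r)$.

Take $j\neq i$ and consider $\mu_j$. With probability at least $1-k/(n-1)\geqslant1/2$, we have $i\notin S$. In that case $\Lambda_i\geqslant1/2$ and $\Lambda'_i<0$ on $\mathcal B_S$. Moving along $u$ then changes only an inactive neuron in layer $\ell$ of $\theta'$, so $F'$ is constant along $u$.

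On the half $t\leqslant0$, the coordinates $(w,t,y)$ are affine in $x$. There $u$ corresponds to a direction $\xi$ with $\|\xi\|_\infty\leqslant2Q^2$ and
$$\xi_y=B(M_\ell u)_{T^c}=-B_i+O(r).$$
Thus $\|\xi_y\|_\infty\geqslant1/(2Q)$, and Lemma B.1 applies to the box of $(w,t,y)$ with $K=4Q^3$. Again $\mu_j(V(\theta'))\geqslant1/32$, contradicting (8). This proves (6) for layer $\ell$. □

## C The local step and the proof of Theorem 3.1

Put $\eta=1/(2Q^2)$ and $\rho=Q^{-4}$. Lemma A.1(b) provides the following inputs of norm $\lesssim1$, each with all earlier pre-activations at least $1$:

- for each hidden layer $\ell$, an input $x_\ell^-$ with $z_\ell=-\mathbf 1$;
- for each neuron $v$ of that layer, an input $x_v^+$ where $z_\ell$ equals $\eta$ at $v$ and $-1$ elsewhere;
- an input $x^{\rm out}$ with $z_D=0$.

By (R3), all hidden pre-activations at these inputs have absolute value at least $\eta$. The layers after $\ell$ have the same activation pattern at $x_\ell^-$ and at $x_v^+$.

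To each of these inputs $x$, attach the cluster $\{x,x+\rho e_1,\dots,x+\rho e_{n_0}\}$. Since $Q\rho\leqslant\eta/2$, the pattern is constant on each cluster, with margin $\eta/2$. An affine function bounded by $\varepsilon$ on a cluster has norm $\lesssim\varepsilon$.

Fix $r=Q^{-C}$ with $C$ large enough that (6) forces $\theta'$ to have the same patterns as $\theta$ on all clusters. This is possible by Lemmas A.2 and A.3. Let $X$ be the union of $X_r$ and the clusters. The clusters add at most $(H+D)(n_0+1)$ points, so $X$ has the announced size.

Suppose that $\varepsilon=d_X$ is small. By Proposition B.1, we may assume (6), so the patterns agree. On the clusters of $x_\ell^-$ and $x_v^+$, the first output of $\theta$ equals $F_0$ and $F_0+g_v\Lambda_v$ respectively, for a constant $F_0$. The first output of $\theta'$ likewise equals $F'_0$ and $F'_0+g'_v\Lambda'_v$, for some constants $F'_0,g'_v$. Subtracting and dividing by $g_v$ gives
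$$\|\Lambda_v-\nu_v\Lambda'_v\|\lesssim\varepsilon,\qquad\nu_v=g'_v/g_v.$$

By (5) and (6), the gradients of $\Lambda_v$ and $\Lambda'_v$ have a positive inner product, and the first has norm at least $1/Q$. If $\nu_v\leqslant0$, the left-hand side would be at least $1/Q$. Hence $\nu_v>0$, and we may rescale each hidden neuron $v$ of $\theta'$ by $\nu_v$.

On the cluster of $x^{\rm out}$, the realizations equal $\Lambda_D$ and $\Lambda'_D$. So $\|\Lambda'_v-\Lambda_v\|\lesssim\varepsilon$ now holds for all hidden and output neurons. Lemma A.2 gives $\|\theta-\theta'\|_\infty\lesssim\varepsilon$. This proves $d_{\rm par}\preceq d_X$, and it proves $\theta'\sim\theta$ when $\varepsilon=0$.

Finally, $d_X\lesssim d_{\rm fun}$ because the points of $X$ have norm $\lesssim1$. With Lemma A.3,
$$d_X\preceq d_{\rm fun}\preceq d_{\rm par}\preceq d_X,\qquad d_2\preceq d_{\rm par}\preceq d_2.$$
Theorem 3.1 follows. □

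## D Proofs for random networks

**Proof of Theorem 4.1.** Here constants may depend on $\tau$, and *polynomial* means at most $(n_0/\delta)^C$. By (4), $P\leqslant4n_0^2$ and $D\leqslant1+\log_2n_0$, so $C^D$ is polynomial.

We use at most $Cn_0^2$ events, of two kinds. Those of the first kind fail with probability at most $e^{-cn_{D-1}}$. Those of the second kind say that a Gaussian variable has absolute value between $\zeta$ and $1/\zeta$ times its standard deviation, and fail with probability at most $2\zeta$. With $\zeta=\delta/(Cn_0^2)$ and $C_\tau$ large, all of them hold together with probability at least $1-\delta$.

**(R1).** The bounds on the entries are events of the second kind. A standard Gaussian $m\times n$ matrix with $m\leqslant n$ has norm at most $3\sqrt n$, except with probability $e^{-n/2}$. Hence $\|A_\ell\|\leqslant5$ for all $\ell$.

**(R2).** Since $n_1\leqslant n_0$, each row of $A_1$ is at distance at least $\zeta\sqrt{2/n_0}$ from the span of the others, by an event of the second kind. A unit vector has a coordinate of size at least $n_1^{-1/2}$, so $s_1\geqslant\zeta/n_0$.

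For the other layers we use the inequality of Gordon [1988]. If $G$ is a standard Gaussian $m\times n'$ matrix, $\gamma$ is a standard Gaussian vector and $V$ is a closed set of unit vectors, then
$$\mathbb E\min_{\|a\|=1}\max_{u\in V}a^\top Gu\geqslant\mathbb E\max_{u\in V}\langle\gamma,u\rangle-\sqrt m.$$
Let $V$ be the set of nonnegative unit vectors. Then
$$\|\sigma(\gamma)\|-|\gamma_1|\leqslant\max_{u\in V}\langle\gamma,u\rangle\leqslant\|\sigma(\gamma)\|.$$
The variable $\|\sigma(\gamma)\|$ has second moment $n'/2$ and variance at most $1$. Therefore
$$\mathbb E\min_{\|a\|=1}\|\sigma(G^\top a)\|\geqslant\sqrt{n'/2}-\sqrt m-2.$$

Take $n=n_\ell$, $n'\geqslant n-2k_\ell$ and $m\leqslant(1/2-\tau)n$. For $n$ large, the right-hand side is at least $2c\sqrt n$. The minimum is $1$-Lipschitz in $G$, so it exceeds $c\sqrt n$ except with probability $e^{-c^2n/2}$. There are at most $(n+1)^{2k_\ell}=e^{o(n)}$ sets $T$. Thus $s_{\ell+1}\geqslant c$ is an event of the first kind, and (R2) follows.

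**(R3).** Set $h_\ell=0$. Given the preceding layers, each later pre-activation is a centered Gaussian with variance at least $2/n_0$, because of its bias. This gives the margins.

For the derivative, let $\xi_i=\partial h_i/\partial h_{\ell,v}$, so that $\xi_\ell=e_v$. Condition on the layers before a hidden layer $i>\ell$. Negating a row of $A_i$ together with its bias preserves its law, flips its activation, and preserves the absolute value of its inner product with $\xi_{i-1}$. This is the symmetry used by Hanin and Nica [2020].

So each row, independently and with probability more than $0.15$, is active and has an inner product of size at least $\sqrt{2/n_{i-1}}\,\|\xi_{i-1}\|$. By Hoeffding's inequality, at least $n_i/10$ rows do so, except with probability $e^{-n_i/200}$. Then
$$\|\xi_i\|^2\geqslant\frac{n_i}{5n_{i-1}}\|\xi_{i-1}\|^2,\qquad\text{and so}\qquad\|\xi_{D-1}\|^2\geqslant5^{-D}\,\frac{n_{D-1}}{n_0}.$$
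Given $\xi_{D-1}$, the derivative $g_v$ is a centered Gaussian with variance at least $2\cdot5^{-D}/n_0$. An event of the second kind completes (R3).

**(R4).** By the same use of Hoeffding's inequality, every column of $A_i$, for $2\leqslant i<D$, has squared norm at least $n_i/(5n_{i-1})$. The columns of $A_D$ are bounded below by the entry bounds. Since $\|\Phi^{v\to}\|_2$ is at least the product of the smallest column norms of the later layers, (R4) follows. □

**Proof of Proposition 4.1.** Let $\Phi^I$ be the part of $\Phi(\theta)$ indexed by the $W$ paths that start at an input. By independence,
$$\mathbb E\|\Phi^I\|_q^q\leqslant C_q^D\,W\prod_{\ell=1}^Dn_{\ell-1}^{-q/2},$$
and Markov's inequality gives an upper bound with probability $1-\delta/2$. By Hoeffding's inequality and (4), with probability $1-\delta/2$ every row of every $A_\ell$ has at least $n_{\ell-1}/10$ entries of size at least $n_{\ell-1}^{-1/2}$. In that case
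$$\|\Phi^I\|_q^q\geqslant10^{-D}\prod_{\ell=1}^Dn_{\ell-1}^{1-q/2}.$$
Hence $\|\Phi^I\|_q$ is within a polynomial factor of $W^{1/q-1/2}$. On the event of Theorem 4.1, the bounds on row norms in Lemma A.3 show that $\|\Phi^I\|_2$ is within a polynomial factor of $1$.

Obtain $\theta'$ by multiplying $A_1$ by $1+t$, with $t>0$. The identity permutation gives $d_q\leqslant t\|\Phi^I\|_q$. Permutations preserve the norm of the input part of the lifting, so the triangle inequality gives equality. Likewise $d_2=t\|\Phi^I\|_2$. For all sufficiently small $t$, Theorem 3.1 shows that $d_{\rm fun}$ is within a polynomial factor of $t$, which proves the claim. □
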